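\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bT}{\overline{\mathcal{T}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{The Stochastic First Welfare Theorem\\ Beyond the Edgeworth Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
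\maketitle

\begin{abstract}
\noindent Dognini (2025) proves that trade at randomly drawn prices converges almost surely to a Pareto optimum when there are two households and two goods, utility functions are attractive, and trade runs at maximum speed. I extend this theorem to any number of households and goods, without attractiveness and with random speeds. I keep the assumption that the strictly positive allocations weakly improving on the initial one form a compact set. Prices are drawn with bounded density relative to the uniform law on the trade-compatible prices, and conditional expected speeds have lower bounds whose sum diverges. If utility functions are real analytic, or if they are smooth and there are two goods or two households, the process converges almost surely to a Pareto optimum, with a mean square error that decays exponentially in that sum. For smooth utility functions in the remaining dimensions, almost sure convergence holds after almost every small perturbation in a finite-dimensional family. The results allow arbitrary voluntary trades at common prices between the random ones. In this generality smoothness alone is not enough, as a counterexample with three households and three goods shows.
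\end{abstract}

\section{Introduction}\label{sec1}

\textsc{The First Welfare Theorem} says that trade at market-clearing prices ends in a Pareto optimal allocation. In a non-t\^atonnement process households also trade at prices that do not clear markets, and it is then much less clear that the gains from trade are ever exhausted. Each transaction is a Pareto improvement, but the improvements may shrink so fast that the economy stalls away from the contract set.

Dognini (2025) proposes a stochastic model of such trade. At each date an auctioneer draws a price among those at which some exchange is possible. Each household then covers a fraction of the distance to its demanded bundle, and these fractions, called speeds, are such that total resources are preserved. The Stochastic First Welfare Theorem of that paper asserts almost sure convergence to a Pareto optimum in the Edgeworth box, provided that trade runs at maximum speed and that utility functions are \emph{attractive}, which means that marginal rates of substitution move monotonically toward the current price. Its proof uses the fact that the trade-compatible prices then form nested intervals, each of them cut at the price drawn. A more general version of the theorem is the first of the open problems listed there.

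With more goods this picture is lost. The trade-compatible prices form a curved set, whose dimension may change from one date to the next, and successive sets need not be nested. The set may also be very thin while the allocation is still far from optimal. The danger is that almost all of its volume lies at prices where trade can be confined to households that nearly agree with the price already.

The main estimate of this paper rules this out for real analytic utility functions. Call a price $\eta$-stalling if it supports a trade at maximum speed that realizes, up to a constant factor, at most a fraction $\eta$ of the remaining gains. Theorem \ref{thmStalling} shows that these prices make up a share $O(\sqrt{\eta})$ of the trade-compatible prices, uniformly in the current allocation and however thin the set is.

The resulting welfare theorem is Theorem \ref{thmMain}. It assumes, like Dognini's, that the strictly positive allocations weakly improving on the initial one form a compact set. It also assumes that prices have bounded density relative to the uniform law, and that the conditional expected speed at date $t$ is at least $\theta_t$, where $\Theta_t=\theta_1+\dots+\theta_t\to\infty$. For real analytic utility functions and any numbers $H$ of households and $L$ of goods, the allocation $\omega_t$ converges almost surely to a Pareto optimum $\omega_\infty$, and
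\[
\E\norm{\omega_t-\omega_\infty}^2\le Ce^{-\kappa\Theta_t}
\]
for some $C,\kappa>0$. The same holds for smooth utility functions if $H=2$ or $L=2$. When $L=2$, almost sure convergence also holds for every positive integrable price density, so Dognini's theorem is a special case. For smooth utility functions with $H,L\ge3$, I obtain almost sure convergence under a rank condition that holds after almost every small perturbation. Attractiveness is never used.

The theorem imposes no probabilistic assumption at dates with $\theta_t=0$. Using such dates, I construct a smooth economy with $H=L=3$ in which its conclusion fails, so some condition beyond smoothness is necessary. I do not settle whether a smooth economy can stall when every date has a uniformly drawn price and maximum speed.

\subsection{Related literature}

Deterministic processes of exchange at common out-of-equilibrium prices go back to Uzawa (1962), Hahn and Negishi (1962), and Smale (1976). In those papers convergence rests on a rule or an axiom that governs the adjustment of prices. The auctioneer studied here follows no adjustment rule. The model, including the common density processes of Section \ref{sec4}, is due to Dognini (2025), which is the closest earlier work. I know of no previous convergence theorem for it outside the Edgeworth box, and of no previous rate.

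Convergence to Pareto optimality is known for other trading mechanisms. Hurwicz, Radner, and Reiter (1975) prove it for a process of random bids on quantities, and Bala, Majumdar, and Mitra (1991) study the speed of that process. Feldman (1973) and Deride, Jofr\'e, and Rockafellar (2023) treat bilateral trade, and Axtell (2005) studies the rate of convergence of exchange within small groups. Ghosal and Porter (2010) prove almost sure convergence for cautious traders and find an exponential rate numerically. The final step of my proof follows the usual pattern of this literature, in which a bounded monotone quantity cannot keep improving by a fixed amount with fixed probability. What is new is the proof that a price drawn from the trade-compatible set provides such an improvement.

Two ideas are borrowed from elsewhere. I view the trade-compatible prices locally as the image of a simplex of weights, as is done for Pareto sets in multiobjective optimization (e.g., Hamada et al. 2019). I also use the principle that a compact analytic family of functions satisfies a uniform inequality of Bernstein--Remez type (Fran\c{c}oise and Yomdin 1997; Roytwarf and Yomdin 1997). Lemma \ref{lemRemez} is an instance of this known principle, and I prove it only for completeness.

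\subsection{Outline of the paper}

Section \ref{sec2} describes the model and measures the gains from trade that remain at an allocation. Section \ref{sec3} estimates the share of stalling prices. Section \ref{sec4} states the welfare theorem and applies it to common density processes and to perturbed smooth economies. Section \ref{sec5} examines the assumptions, and Section \ref{sec6} concludes. Proofs are collected in the Appendix.

\section{Edgeworth processes and the remaining gains from trade}\label{sec2}

There are $H\ge2$ households and $L=n+1\ge2$ goods. I adopt the \emph{standing assumptions} of Dognini (2025). Each $u^h:\R^L_+\to\R_+$ is continuous, unbounded, strictly increasing and strictly quasi-concave, with $u^h(0)=0$.\footnote{As usual, strictness is not required on the boundary when $u^h$ vanishes there, as a Cobb--Douglas function does.} On $\R^L_{++}$ it is smooth (that is, $C^\infty$) with strictly positive gradient. The Walrasian demand $x^h(p,w)$ is smooth and strictly positive. I call $u^h$ \emph{analytic} if it is real analytic on $\R^L_{++}$.

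Prices are written $p=(q,1)$, with $q\in\R^n_{++}$. The marginal rates of substitution and the excess demand of household $h$ at a bundle $c$ are
\[
r^h(c)=\frac{(\partial_1u^h(c),\dots,\partial_nu^h(c))}{\partial_Lu^h(c)},\qquad z^h(q,c)=x^h(p,p\cdot c)-c.
\]
Let $\zeta^h$ denote the first $n$ coordinates of $z^h$, so that $z^h=(\zeta^h,-q\cdot\zeta^h)$. The first-order conditions read
\begin{equation}\label{eqFOC}
z^h(r^h(c),c)=0,\qquad r^h(c+z^h(q,c))=q.
\end{equation}
When an allocation $y\in\R^{HL}_{++}$ is fixed, I shorten $r^h(y^h)$, $z^h(q,y^h)$ and $\zeta^h(q,y^h)$ to $r^h$, $z^h(q)$ and $\zeta^h(q)$. The \emph{disagreement} within a group $F$ of households is $\delta_F(y)=\max_{h,k\in F}\norm{r^h-r^k}$, and $\delta(y)$ is the disagreement within the whole economy. The set of Pareto optimal allocations is $\cP=\{y\mid\delta(y)=0\}$.

For $s\in\R^H$, let
\[
Z(q,s,y)=\sum_{h=1}^Hs_h\zeta^h(q),\qquad V(q,s,y)=\sum_{h=1}^Hs_h\norm{q-r^h}^2 .
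\]
The sets of \emph{relative trade speeds} and of \emph{trade-compatible prices} are
\begin{align*}
\cS(y,q)&=\{s\in[0,1]^H\mid Z(q,s,y)=0\text{ and }s_h\zeta^h(q)\ne0\text{ for some }h\},\\
\cT(y)&=\{q\in\R^n_{++}\mid\cS(y,q)\ne\emptyset\}.
\end{align*}
Writing $\Delta$ for the unit simplex of $\R^H$, I also set
\[
\bT(y)=\{q\mid Z(q,s,y)=0\text{ for some }s\in\Delta\}=\cT(y)\cup\{r^1,\dots,r^H\}.
\]

\begin{definition}[Dognini 2025]
A random sequence $\{\omega_t\}_{t\ge0}$ is an \emph{Edgeworth process}, or stochastic non-t\^atonnement process, starting at $\omega$ if the following holds almost surely. First, $\omega_0=\omega$. If $\omega_{t-1}\in\cP$, then $\omega_t=\omega_{t-1}$. Otherwise
\[
\omega^h_t=\omega^h_{t-1}+s_{th}\,z^h(q_t,\omega^h_{t-1}),\qquad 1\le h\le H,
\]
for random $q_t\in\cT(\omega_{t-1})$ and $s_t\in\cS(\omega_{t-1},q_t)$.
\end{definition}

By quasi-concavity, a process that visits $y$ stays afterwards in the convex set
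\[
\cD(y)=\Bigl\{\tilde y\in\R^{HL}_{++}\Bigm| \sum_h\tilde y^h=\sum_hy^h,\ u^h(\tilde y^h)\ge u^h(y^h)\text{ for all }h\Bigr\}.
\]
\emph{Throughout the paper, $\omega$ is fixed and $K=\cD(\omega)$ is assumed to be compact.} This is automatic when the utility functions vanish on the boundary. I write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on $\omega$ and the utility functions, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\begin{lemma}\label{lemGains}
There are a compact set $Q\subset\R^n_{++}$ and a Borel function $G:K\to\R_+$ such that, for all $y\in K$:
\begin{itemize}
\item[i.] $\bT(y)\subseteq Q$, and $\norm{z^h(q)}\asymp\norm{\zeta^h(q)}\asymp\norm{q-r^h}$ for $q\in Q$;
\item[ii.] $\operatorname{diam}\cD(y)\lesssim\delta(y)$ and $G(y)\asymp\delta(y)^2$;
\item[iii.] if $s\in[0,1]^H\setminus\{0\}$ vanishes outside $F$ and $Z(q,s,y)=0$, then $\norm{q-r^h}\lesssim\delta_F(y)$ for $h\in F$, and the allocation $\tilde y^h=y^h+s_hz^h(q)$ satisfies $G(y)-G(\tilde y)\gtrsim V(q,s,y)$.
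\end{itemize}
\end{lemma}

The function $G$ measures the gains from trade that remain, and $V$ bounds from below the part that one trade realizes. Along a process $G$ never increases, although without attractiveness the disagreement may.

\section{The geometry of trade-compatible prices}\label{sec3}

Lemma \ref{lemGains} singles out the prices at which a trade can be fast and still achieve little.

\begin{definition}
For $y\in K\setminus\cP$ and $\eta>0$, the set of \emph{$\eta$-stalling prices} is
\[
\cN(y,\eta)=\{q\mid Z(q,s,y)=0\text{ and }V(q,s,y)\le\eta\,\delta(y)^2\text{ for some }s\in\Delta\}.
\]
\end{definition}

This compact set contains $r^1,\dots,r^H$. The equation $Z=0$ says that $q$ is a Walrasian price of the economy in which household $h$ has weight $s_h$, and in general its solutions can be very irregular. For small $\eta$, however, stalling prices are regular solutions.

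\begin{lemma}\label{lemCharts}
There are $\eta_0,\tau_0>0$ and finitely many smooth maps $\Phi_j$ with the following properties. Each $\Phi_j$ is defined near $S_j\times Y_j$, where $S_j\subset\R^H$ is a compact cube centered at a point of $\Delta$ and $Y_j\subset\R^{HL}_{++}$ is a compact box. At $q=\Phi_j(s,y)$, we have $Z=0$ and the Jacobian $\partial_qZ$ is invertible. Whenever
\[
y\in K,\quad s\in\Delta,\quad Z(q,s,y)=0,\quad V(q,s,y)\le\eta_0\delta(y)^2,
\]
there is $j$ with $y\in Y_j$, $s+[0,\tau_0]^H\subseteq S_j$ and $q=\Phi_j(s,y)$. The maps are analytic if the utility functions are. Moreover, $\bT(y)$ is the closure of $\cT(y)$ for $y\in K\setminus\cP$.
\end{lemma}

Let $\cH^d$ be the $d$-dimensional Hausdorff measure, and call a set \emph{$d$-rectifiable} if it is a Lipschitz image of a bounded subset of $\R^d$. The \emph{rank at $q$} is the dimension of the span of $\zeta^1(q),\dots,\zeta^H(q)$. For $y\notin\cP$ and $q\in\bT(y)$, it lies between $1$ and
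\[
d_0=\min\{H,L\}-1.
\]
An integer $1\le d\le d_0$ is \emph{admissible at $y$} if the rank is at most $d$ throughout $\cN(y,\eta_0)$. For a set $J$ of households, let $\zeta_J(q)=\bigwedge_{h\in J}\zeta^h(q)$, whose norm is the volume of the parallelepiped spanned by their excess demands, and define
\[
M_d(y)=\max\{\norm{\zeta_J(q)}\mid q\in\cN(y,\eta_0),\ |J|=d\}.
\]
This number can be arbitrarily small even when $\delta(y)$ is large. The idea is to compare both the stalling prices and the trade-compatible prices with it, so that it cancels.

\begin{proposition}\label{propUpper}
Let $y\in K\setminus\cP$, let $d$ be admissible at $y$, and let $0<\eta\le\eta_0$. Then $\cN(y,\eta)$ is $d$-rectifiable and $\cH^d(\cN(y,\eta))\lesssim\sqrt\eta\,M_d(y)$.
\end{proposition}

The reason is a trade-off. Every stalling price is supported by a group of $d+1$ households. If they disagree strongly, one of them must have a small weight, and few weight vectors qualify. If they nearly agree, their excess demands span a volume much smaller than $M_d(y)$, because one of them can be replaced by an outsider with a much larger excess demand.

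A matching lower bound requires that a volume attained at one price persist over many weights. This is where analyticity enters.

\begin{lemma}\label{lemRemez}
Let $S'\subseteq S$ and $Y$ be compact boxes with nonempty interiors, and let $g$ be real analytic near $S\times Y$. There is $C$ such that $\max_{s\in S}|g(s,y)|\le C\int_{S'}|g(s,y)|\,ds$ for all $y\in Y$.
\end{lemma}

For smooth utility functions, the following rank condition is a partial substitute.

\begin{definition}
An allocation $y\notin\cP$ is \emph{nondegenerate} if there are $q$ and $s\in\Delta$ such that $Z(q,s,y)=0$, $\partial_qZ(q,s,y)$ is invertible, and the rank at $q$ is $d_0$.
\end{definition}

\begin{proposition}\label{propLower}
Let $K'\subseteq K\setminus\cP$, and suppose that one of the following holds:
\begin{itemize}
\item[a.] all utility functions are analytic;
\item[b.] $\min\{H,L\}=2$;
\item[c.] $K'$ is compact and consists of nondegenerate allocations.
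\end{itemize}
Then there is $\kappa>0$ such that, for each $y\in K'$, there are an admissible $d$ and a compact $d$-rectifiable set $E\subseteq\bT(y)$ with $\cH^d(E)>0$ and $\cH^d(E)\ge\kappa M_d(y)$.
\end{proposition}

Since $\cT(y)$ may have Lebesgue measure zero, Dognini (2025) measures it by thickening. Let $\mu$ be Lebesgue measure and $B(\varepsilon)$ the open ball of radius $\varepsilon$. The \emph{share} of a closed set $A$ in $\cT(y)$ is
\[
\pi(A\mid y)=\limsup_{\varepsilon\to0}\frac{\mu((\cT(y)\cap A)+B(\varepsilon))}{\mu(\cT(y)+B(\varepsilon))}.
\]
When $\mu(\cT(y))>0$, this is the uniform law on $\cT(y)$. The two propositions combine into the main estimate.

\begin{theorem}\label{thmStalling}
Under any of the hypotheses of Proposition \ref{propLower}, there is $C$ such that
\[
\pi(\cN(y,\eta)\mid y)\le C\sqrt\eta\qquad\text{for all }y\in K'\text{ and }\eta>0.
\]
\end{theorem}

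In cases (a) and (b) one may take $K'=K\setminus\cP$. The estimate is then uniform all the way to the contract set, which is what produces a rate of convergence.

\section{The Stochastic First Welfare Theorem}\label{sec4}

Theorem \ref{thmStalling} is useful for any auctioneer who does not concentrate on a small share of the available prices.

\begin{definition}\label{defDiffuse}
Let $\Lambda\ge1$ and $\theta_t\in[0,1]$, $t\ge1$, be constants. An Edgeworth process is \emph{diffuse} with these parameters if, at each date with $\theta_t>0$ and almost surely on $\{\omega_{t-1}\notin\cP\}$,
\begin{align}
\Prob(q_t\in A\mid\omega_{t-1})&\le\Lambda\,\pi(A\mid\omega_{t-1})\quad\text{for all closed sets }A,\label{eqPrice}\\
\E(\norm{s_t}_\infty\mid\omega_{t-1},q_t)&\ge\theta_t.\label{eqSpeed}
\end{align}
I write $\Theta_t=\theta_1+\dots+\theta_t$.
\end{definition}

Conditional probabilities are understood to be regular. The process need not be Markov, and the law of prices may change with the date and the allocation. Condition \eqref{eqSpeed} concerns only the fastest household, so an adversary may decide who trades. At dates with $\theta_t=0$, the adversary may choose the price as well.

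\begin{theorem}[Stochastic First Welfare Theorem]\label{thmMain}
Let $H,L\ge2$, let $\cD(\omega)$ be compact, and let $\{\omega_t\}_{t\ge0}$ be a diffuse Edgeworth process starting at $\omega$, with $\Theta_t\to\infty$.
\begin{itemize}
\item[i.] Suppose that all utility functions are analytic, or that $\min\{H,L\}=2$. Then $\omega_t$ converges almost surely to some $\omega_\infty\in\cP$. There are $C,\kappa>0$, depending only on $\omega$ and the utility functions, such that
\[
\E\norm{\omega_t-\omega_\infty}^2\le C\exp(-\kappa\Theta_t/\Lambda^2),\qquad t\ge1,
\]
and $\norm{\omega_t-\omega_\infty}=O(\exp(-\kappa\Theta_t/(4\Lambda^2)))$ almost surely.
\item[ii.] If every allocation in $\cD(\omega)\setminus\cP$ is nondegenerate, then $\Prob(\lim_t\omega_t\in\cP)=1$.
\item[iii.] If $L=2$, then $\Prob(\lim_t\omega_t\in\cP)=1$ also when \eqref{eqPrice} is replaced by
\[
\Prob(q_t\in A\mid\omega_{t-1})=\frac{\int_{\cT(\omega_{t-1})\cap A}\psi_q\,d\mu}{\int_{\cT(\omega_{t-1})}\psi_q\,d\mu}
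\]
for a strictly positive integrable function $\psi_q$.
\end{itemize}
\end{theorem}

The theorem of Dognini (2025) is part (iii) with $H=2$, $\theta_t=1$ and attractive utility functions.

That paper also introduces \emph{common density processes} for use in Monte Carlo simulations. They are defined by fixed densities $\psi_q$ on $\R^n_{++}$ and $\psi_s$ on $[0,1]^H$. Given $\omega_{t-1}=y\notin\cP$, the price has law
\begin{equation}\label{eqCommon}
A\mapsto\lim_{\varepsilon\to0}\frac{\int_{(\cT(y)\cap A)+B(\varepsilon)}\psi_q\,d\mu}{\int_{\cT(y)+B(\varepsilon)}\psi_q\,d\mu}.
\end{equation}
Given also $q_t=q$, the speeds follow the same formula with $\cS(y,q)$ and $\psi_s$, the latter extended by zero outside the cube.\footnote{I impose these formulas on closed sets $A$, which determine the law. Thickening cannot distinguish a set from a countable dense subset of it.} In Dognini (2025) the existence of these limits is assumed when the sets have measure zero, and convergence of the simulated processes is checked numerically. The next result supplies proofs for analytic economies.

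\begin{proposition}\label{propCommon}
If $\psi_q$ and $\psi_s$ are bounded above and away from zero on compact subsets of their domains, every common density process with these densities is diffuse with a constant $\theta_t=\theta>0$. If the densities are continuous and strictly positive and the utility functions are analytic, the defining limits exist and are probability laws, so such a process exists.
\end{proposition}

In an analytic economy of any size with $\cD(\omega)$ compact, a simulation with continuous positive densities therefore loses no probability mass outside the contract set, and $O(\log(1/\varepsilon))$ trades give a mean square error of $\varepsilon$. This covers, for every initial allocation, arbitrary mixtures of Cobb--Douglas households and CES households whose goods are complements.

For $H,L\ge3$, part (ii) applies to almost every small perturbation of a given smooth economy.

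\begin{proposition}\label{propGeneric}
Let $H,L\ge3$. There are a smooth function $\chi$ with compact support in $\R^L_{++}$, and an open ball $\mathcal A$ around zero in the space of $H$-tuples of polynomials of degree at most $2HL+1$, with the following properties. For every $\alpha\in\mathcal A$, the utility functions $u^h+\chi\alpha^h$ satisfy the standing assumptions and the corresponding set $\cD_\alpha(\omega)$ is compact. For Lebesgue almost every $\alpha\in\mathcal A$, each allocation in $\cD_\alpha(\omega)$ is Pareto optimal or nondegenerate for these utility functions.
\end{proposition}

\section{The role of the assumptions}\label{sec5}

I consider in turn the speeds, the price density and the utility functions.

\begin{proposition}\label{propSlow}
A realization of an Edgeworth process that is outside $\cP$ at all dates and satisfies $\sum_t\norm{s_t}_\infty<\infty$ converges to an allocation outside $\cP$. Moreover, for a common density process starting at $\omega\notin\cP$, with densities bounded as in Proposition \ref{propCommon}, there is $\rho>0$ such that $\E\operatorname{dist}(\omega_t,\cP\cap K)^2\ge\rho^{t+1}$ for all $t$.
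\end{proposition}

Thus the divergence of $\Theta_t$ cannot be dropped, and for these common density processes the exponential order of the rate is exact. The next example shows that part (iii) of Theorem \ref{thmMain} does not extend to three goods, even with Cobb--Douglas households, which are analytic and attractive.

\begin{example}\label{exDensity}
Let $H=2$, $L=3$, $u^1(c)=u^2(c)=c_1c_2c_3$, $\omega^1=(2,4,4)$ and $\omega^2=(4,2,2)$. Both households have the rates $r(c)=(c_3/c_1,c_3/c_2)$, and their common excess demand is linear in the bundle. Hence $\bT(y)=\{r(s_1y^1+s_2y^2)\mid s\in\Delta\}$. If both bundles have $c_2=c_3$, this is the segment from $r^1$ to $r^2$ on the line $q_2=1$, and trade preserves $c_2=c_3$. Let
\[
\varphi(q)=e^{-q_1-q_2}\bigl(|q_2-1|+\max\{q_1-3/2,0\}\bigr).
\]
Set $\psi_q=\varphi$ where $\varphi>0$, and $\psi_q=1$ on the remaining null set. This density is bounded, integrable and strictly positive. As long as $y^1$ lies in the cone $\{c_3>3c_1/2\}$, formula \eqref{eqCommon} gives the law on the segment with density proportional to $\varphi$, by \eqref{eqWeak} in the Appendix. The price drawn then has $q_1>3/2$, so the demand of household 1 lies in the same convex cone. Whatever the speeds, household 1 never leaves this cone. The Pareto optimal allocations in $K$ have $r^1=(1,1)$, and so almost surely none of them is approached.
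\end{example}

Finally, analyticity in part (i) cannot be weakened to smoothness, even in the smallest case not covered by $\min\{H,L\}=2$.

\begin{theorem}\label{thmCounter}
There is an economy with $H=L=3$ that satisfies the standing assumptions, has $\cD(\omega)$ compact, and admits an Edgeworth process with the following properties. At every odd date, $\cT(\omega_{t-1})$ has positive area, $q_t$ is uniformly distributed on it, and $\norm{s_t}_\infty=1$. In particular, the process is diffuse with $\Lambda=1$ and $\Theta_t\ge t/2$. Nevertheless, almost surely no accumulation point of $\{\omega_t\}$ is Pareto optimal.
\end{theorem}

In the construction, two households have the same demand at all prices outside a half-plane. When they also have the same marginal rates of substitution, the trade-compatible prices have positive area inside the half-plane and reduce to a curve outside it. The auctioneer then never calls the prices that the economy needs. The even dates serve to restore the agreement between these two households.

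\section{Concluding remarks}\label{sec6}

Under the compactness, density and speed conditions of Theorem \ref{thmMain}, random trade-compatible prices exhaust the gains from trade in analytic economies of any size. Each date with $\theta_t>0$ realizes, in expectation, a fraction of the remaining gains that is at least proportional to $\theta_t$, and no monotonicity of the marginal rates of substitution is needed.

Three questions remain. The first is whether, for $H,L\ge3$, a smooth economy with degenerate allocations can stall when $\theta_t$ is bounded away from zero; Theorem \ref{thmCounter} does not decide this. The second is how the constant $\kappa$ depends on $H$ and $L$, on which my compactness arguments give no information. The third is to describe the law of $\omega_\infty$ on the contract set, and in particular its support.

\appendix
\section*{Appendix}

Besides the area formula, I use the following published results.
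\begin{itemize}
\item[(F1)] If $E\subset\R^m$ is compact and $d$-rectifiable, then $\mu(E+B(\varepsilon))/(v_{m-d}\,\varepsilon^{m-d})\to\cH^d(E)$ as $\varepsilon\to0$, where $v_k$ is the volume of the unit ball of $\R^k$ (Federer 1969, Theorem 3.2.39).
\item[(F2)] The globally subanalytic sets include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and they are closed under Boolean operations, products and projections. The fibers of such a set under a projection have a uniformly bounded number of connected components (van den Dries and Miller 1996).
\item[(F3)] If $a$ lies in the closure of a subanalytic set $X$, there is a real analytic curve $\gamma$, defined near $0$, with $\gamma(0)=a$ and $\gamma(\tau)\in X$ for small $\tau>0$. A compact subanalytic set of dimension $k$ is the image of a compact $k$-dimensional analytic manifold under an analytic map (Hironaka 1973; Bierstone and Milman 1988).
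\end{itemize}

\begin{proof}[Proof of Lemma \ref{lemGains}]
Let $Q=\{r^h(y^h)\mid y\in K,\ 1\le h\le H\}$. Suppose that $Z(q,s,y)=0$ with $s\ge0$ and $s\neq0$. Rescale $s$ so that its largest coordinate is $s_k=1$, and put $\hat y^h=y^h+s_hz^h(q)$. Then
\begin{equation}\label{eqFull}
\hat y\in\cD(y)\subseteq K,\qquad q=r^k(\hat y^k),
\end{equation}
so $\bT(y)\subseteq Q$. Choose a compact box $\Gamma\subset\R^L_{++}$ whose interior contains all bundles $y^h$ and $y^h+z^h(q)$ with $y\in K$ and $q\in Q$. The maps $z^h$ and $r^h$ are Lipschitz on compact boxes. The first identity in \eqref{eqFOC} therefore gives $\norm{z^h(q)}\lesssim\norm{q-r^h}$, and the second gives the converse. Since $z^h=(\zeta^h,-q\cdot\zeta^h)$, (i) follows.

I next show that the Hessian of $u^h$ at any $c\in\R^L_{++}$ is negative definite on $\nabla u^h(c)^\perp$. It is negative semidefinite there by quasi-concavity. If its quadratic form vanishes at $v\perp\nabla u^h(c)$, the Hessian thus maps $v$ to a multiple of $\nabla u^h(c)$. The derivatives of $r^h(c)$ and of $(r^h(c),1)\cdot c$ in the direction $v$ are then zero. Differentiating $c=x^h((r^h(c),1),(r^h(c),1)\cdot c)$ in this direction gives $v=0$.

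We can now apply the standard concavification (see Mas-Colell 1985). The Hessian of $U^h=-A\exp(-\lambda u^h)$ is $A\lambda e^{-\lambda u^h}(\nabla^2u^h-\lambda\nabla u^h\otimes\nabla u^h)$. By compactness it is at most $-2I$ on $\Gamma$, if first $\lambda$ and then $A$ are large. Define
\[
W(y)=\sum_hU^h(y^h),\qquad G(y)=\max_{\tilde y\in\cD(y)}W(\tilde y)-W(y).
\]
The graph of $\cD$ over $K$ is compact, so $G$ is upper semicontinuous and hence Borel.

Let $y+v\in\cD(y)$, with $v^h=0$ for $h\notin F$, and let $g_h=U^h(y^h+v^h)-U^h(y^h)\ge0$. The gradient $\nabla U^h(y^h)$ is a bounded positive multiple of $(r^h,1)$, so strong concavity gives $g_h+\norm{v^h}^2\lesssim(r^h,1)\cdot v^h$. Fix $k\in F$. Summing and using $\sum_hv^h=0$, we get
\[
\sum_hg_h+\norm v^2\lesssim\sum_{h\in F}(r^h-r^k,0)\cdot v^h\lesssim\delta_F(y)\norm v.
\]
Therefore
\begin{equation}\label{eqDiam}
\norm v\lesssim\delta_F(y),\qquad\sum_hg_h\lesssim\delta_F(y)^2,
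\end{equation}
which gives the upper bounds in (ii). For the lower bound, let $\norm{r^a-r^b}=\delta(y)$, $m=(r^a+r^b)/2$, and $w=(r^a-r^b,-m\cdot(r^a-r^b))$. Then $(r^a,1)\cdot w=-(r^b,1)\cdot w=\delta(y)^2/2$ and $\norm w\lesssim\delta(y)$. For a small $\tau>0$ independent of $y$, transferring $\tau w$ from $b$ to $a$ keeps both bundles in $\Gamma$ and, by Taylor's formula, raises both $U^a$ and $U^b$ by an amount $\gtrsim\delta(y)^2$. This proves (ii).

In (iii), \eqref{eqFull} and \eqref{eqDiam} give $\norm{q-r^k}\lesssim\delta_F(y)$ for one $k\in F$, and hence for all. The gradient of $U^h$ at $y^h+z^h(q)$ is orthogonal to $z^h(q)$, so $U^h(y^h+z^h(q))-U^h(y^h)\ge\norm{z^h(q)}^2$. Using concavity and $\cD(\tilde y)\subseteq\cD(y)$, we obtain
\[
G(y)-G(\tilde y)\ge W(\tilde y)-W(y)\ge\sum_hs_h\norm{z^h(q)}^2\gtrsim V(q,s,y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemCharts}]
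At $q=r^h$, the matrix $\partial_q\zeta^h$ is a principal block of the Slutsky matrix, so it is symmetric and negative semidefinite. The second identity in \eqref{eqFOC} shows that $\partial_qz^h$ is injective. Since $z^h=(\zeta^h,-q\cdot\zeta^h)$ and $\zeta^h(r^h)=0$, the matrix $\partial_q\zeta^h$ is injective too, and therefore negative definite.

The set $X=\{(q,s,y)\in Q\times\Delta\times K\mid Z=0\}$ is compact. At a point $(q^*,s^*,y^*)$ of $X_0=X\cap\{V=0\}$, every household with $s^*_h>0$ has $r^h=q^*$, so $\partial_qZ$ is negative definite. The Implicit Function Theorem gives an open neighborhood $O$ of $q^*$, cubes $S=s^*+[-2\rho,2\rho]^H$ and $Y$ centered at $s^*$ and $y^*$, and a smooth map $\Phi$ near $S\times Y$, such that $\Phi(s,y)$ is the only zero of $Z(\cdot,s,y)$ in $O$ and $\partial_qZ$ is invertible there. Finitely many of the open sets $O\times(s^*+(-\rho,\rho)^H)\times\operatorname{int}Y$ cover $X_0$. By compactness they cover $X\cap\{V\le v\}$ for some $v>0$. Take $\tau_0$ to be the least of the radii $\rho$, and $\eta_0$ such that $\eta_0\max_K\delta^2\le v$.

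If $u^h$ is analytic, so is $x^h(\cdot,1)$, because it is the smooth inverse of the analytic map $c\mapsto\nabla u^h(c)/(c\cdot\nabla u^h(c))$. Then $Z$ and the maps $\Phi_j$ are analytic.

Finally, let $y\in K\setminus\cP$, and let $e_h$ be the $h$-th vertex of $\Delta$. The set $\bT(y)$ is compact, and $r^h=\Phi_j(e_h,y)$ for some $j$. For small $\tau>0$, the price $\Phi_j(e_h+\tau(1,\dots,1),y)$ belongs to $\cT(y)$, since all weights are positive and some excess demand is nonzero. It tends to $r^h$ as $\tau\to0$.
\end{proof}

Implicit differentiation gives, at $q=\Phi_j(s,y)$,
\begin{equation}\label{eqDerivative}
\partial_{s_h}\Phi_j=-(\partial_qZ)^{-1}\zeta^h(q).
\end{equation}
Both $\partial_qZ$ and its inverse are bounded over the finitely many compact sets $S_j\times Y_j$.

\begin{proof}[Proof of Proposition \ref{propUpper}]
Write $\delta=\delta(y)$, $\delta_F=\delta_F(y)$ and $M=M_d(y)$. Let $q\in\cN(y,\eta)$. The polytope $\{s\ge0\mid\sum_hs_h=1,\ Z(q,s,y)=0\}$ is defined by a linear system of rank at most $d+1$. The linear function $V(q,\cdot,y)$ attains its minimum over this polytope at a vertex, which has at most $d+1$ nonzero coordinates. For $|F|=d+1$, let $\Delta_F$ be the corresponding face of $\Delta$, and for each $j$ with $y\in Y_j$ put
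\[
R_{jF}=\{s\in S_j\cap\Delta_F\mid V(\Phi_j(s,y),s,y)\le\eta\delta^2\}.
\]
By Lemma \ref{lemCharts}, $\cN(y,\eta)$ is the union of the finitely many sets $\Phi_j(R_{jF},y)$. Hence it is $d$-rectifiable, and it suffices to bound the measure of each of these sets.

I first bound the Jacobian. Let $s\in R_{jF}$ and $q=\Phi_j(s,y)$, and let $J\subset F$ satisfy $|J|=d$ and $\zeta_J(q)\ne0$. Some household $k$ has $\norm{q-r^k}\ge\delta/2$. Since the rank at $q$ is at most $d$, we can write $\zeta^k(q)=\sum_{h\in J}a_h\zeta^h(q)$. Replacing the factor $\zeta^h(q)$ of $\zeta_J(q)$ by $\zeta^k(q)$ multiplies the product by $a_h$, so $|a_h|\norm{\zeta_J(q)}\le M$. Parts (i) and (iii) of Lemma \ref{lemGains} now give
\[
\delta\norm{\zeta_J(q)}\lesssim\norm{\zeta^k(q)}\norm{\zeta_J(q)}\le M\sum_{h\in J}\norm{\zeta^h(q)}\lesssim\delta_FM.
\]
By \eqref{eqDerivative} and multilinearity, the $d$-dimensional Jacobian of $\Phi_j(\cdot,y)$ along $\Delta_F$ is therefore $\lesssim(\delta_F/\delta)M$ on $R_{jF}$. If $\delta_F=0$, the image is $\cH^d$-null by the area formula.

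If $\delta_F>0$, choose $a,b\in F$ with $\norm{r^a-r^b}=\delta_F$. For every $q$ we have $V(q,s,y)\ge\min\{s_a,s_b\}\delta_F^2/2$. Thus $\min\{s_a,s_b\}\le2\eta\delta^2/\delta_F^2$ on $R_{jF}$, and
\[
\cH^d(R_{jF})\lesssim\min\{1,\eta\delta^2/\delta_F^2\}\le\sqrt\eta\,\delta/\delta_F.
\]
The area formula multiplies the two bounds and gives $\cH^d(\Phi_j(R_{jF},y))\lesssim\sqrt\eta\,M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemRemez}]
Let $a(y)=\max_S(|g|+\norm{\nabla_sg})$ and $b(y)=\max_{S'}|g|$. I claim that $a\le C_1b$ on $Y$ for some $C_1$. Otherwise the set
\[
\{(y,\varepsilon)\in Y\times(0,1]\mid b(y)<\varepsilon a(y)\},
\]
which is subanalytic by (F2), has a point $(y_0,0)$ in its closure. By (F3) there is an analytic curve $y(\tau)$, with $y(0)=y_0$, such that $a(y(\tau))>0$ for small $\tau>0$ and $b(y(\tau))/a(y(\tau))\to0$ as $\tau\downarrow0$. The function $g(s,y(\tau))$ is analytic and not identically zero on an open box containing $S\times\{0\}$. It can therefore be written as $\tau^m\tilde g(s,\tau)$, where $\tilde g$ is analytic and $\tilde g(\cdot,0)$ is not identically zero. By analyticity, $\tilde g(\cdot,0)$ does not vanish identically on $S'$. The factor $\tau^m$ cancels in $b/a$, which thus has a positive limit. This contradiction proves the claim.

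It follows that $|g(\cdot,y)|\ge b(y)/2$ at all points of $S'$ within distance $1/(2C_1)$ of a point where $b(y)$ is attained. The volume of this set is bounded below independently of $y$. Hence $\int_{S'}|g|$ is at least a fixed multiple of $b(y)\ge a(y)/C_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propLower}]
(a) Let $d$ be the largest rank on $\cN(y,\eta_0)$. It is admissible, and $M=M_d(y)>0$. Let $q$ and $J$ attain $M$, and write $q=\Phi_j(s^*,y)$ using Lemma \ref{lemCharts}. By \eqref{eqDerivative}, there is a set $I$ of $d$ price coordinates such that the minor
\[
g=\det(\partial_{s_h}\Phi_{j,i})_{i\in I,\,h\in J}
\]
satisfies $|g(s^*,y)|\gtrsim M$. Let $S'_j$ be the box of points of $S_j$ that are coordinatewise at least as large as its center. Its elements are nonnegative and nonzero, so $\Phi_j(S'_j,y)\subseteq\bT(y)$. There are only finitely many minors $g$, so Lemma \ref{lemRemez} gives $\int_{S'_j}|g(s,y)|\,ds\gtrsim M$ with a constant independent of $y$. By Fubini's theorem, we can fix the coordinates outside $J$ so that the resulting $d$-dimensional slice $R$ of $S'_j$ satisfies $\int_R|g|\gtrsim M$.

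Let $\phi:R\to\R^d$ consist of the coordinates of $\Phi_j(\cdot,y)$ in $I$. A point where $g\ne0$ is isolated in its fiber under $\phi$. By (F2), the number of such points in a fiber is bounded by a constant $N$ that does not depend on the fiber, the slice or $y$. Put $E=\Phi_j(R,y)$. The area formula, and the fact that projections do not increase $\cH^d$, give
\[
M\lesssim\int_R|g|\le N\mu(\phi(R))\le N\cH^d(E).
\]

(b) Here $d=d_0=1$, and $M_1(y)\lesssim\delta(y)$ by Lemma \ref{lemGains}. Let $\norm{r^a-r^b}=\delta(y)$, and apply Lemma \ref{lemCharts} to $(r^a,e_a,y)$. The curve $E=\{\Phi_j(e_a+\tau e_b,y)\mid0\le\tau\le\tau_0\}$ lies in $\bT(y)$. It joins $r^a$ to a price $q$ with $\zeta^a(q)=-\tau_0\zeta^b(q)$. Lemma \ref{lemGains}(i) gives $\norm{q-r^b}\lesssim\norm{q-r^a}$, and so $\delta(y)\lesssim\norm{q-r^a}\le\cH^1(E)$.

(c) Take $d=d_0$. Let $y^*\in K'$, and let $(q^*,s^*)$ witness its nondegeneracy. Solve $Z=0$ near this point as $q=\Phi(s,y)$. As in \eqref{eqDerivative}, some $d\times d$ submatrix of $\partial_s\Phi$, with rows $I$ and columns $J$, is invertible at $(s^*,y^*)$. Let $R=s^*+[0,\rho]^J$. For small $\rho$ and all $y$ near $y^*$, this submatrix stays so close to its value at $(s^*,y^*)$ that the coordinates of $\Phi(\cdot,y)$ in $I$ define an injective map on the convex set $R$, with Jacobian bounded away from zero. Hence $E=\Phi(R,y)\subseteq\bT(y)$ has $\cH^d(E)$ bounded below by a positive constant, for $y$ near $y^*$. Finitely many such neighborhoods cover $K'$, and $M_d$ is bounded.
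\end{proof}

\begin{proof}[Proof of Theorem \ref{thmStalling}]
Since $\pi\le1$, we may assume $\eta\le\eta_0$. Take $d$ and $E$ from Proposition \ref{propLower}. By Lemma \ref{lemCharts}, $\cT(y)+B(\varepsilon)=\bT(y)+B(\varepsilon)\supseteq E+B(\varepsilon)$. Then (F1) and Proposition \ref{propUpper} give
\[
\pi(\cN(y,\eta)\mid y)\le\lim_{\varepsilon\to0}\frac{\mu(\cN(y,\eta)+B(\varepsilon))}{\mu(E+B(\varepsilon))}=\frac{\cH^d(\cN(y,\eta))}{\cH^d(E)}\le C\sqrt\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
By Lemma \ref{lemGains}, $G_t=G(\omega_t)$ is bounded and non-increasing. If $G_t\to0$, the nested compact sets $\cD(\omega_t)$ shrink to a point $\omega_\infty$ with $\delta(\omega_\infty)=0$, and
\begin{equation}\label{eqDistance}
\norm{\omega_t-\omega_\infty}^2\lesssim G_t.
\end{equation}
It therefore suffices to study $G_t$.

Let $\omega_{t-1}=y\notin\cP$. If $q_t\notin\cN(y,\eta)$, then, since $s_t/\norm{s_t}_1\in\Delta$, we have $V(q_t,s_t,y)\ge\eta\norm{s_t}_\infty\delta(y)^2$. Lemma \ref{lemGains} gives a constant $\kappa_1>0$ such that
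\[
G_{t-1}-G_t\ge2\kappa_1\eta\,\norm{s_t}_\infty\,G_{t-1}\,\mathbf 1\{q_t\notin\cN(y,\eta)\}.
\]
Condition first on $(\omega_{t-1},q_t)$, using \eqref{eqSpeed}, and then on $\omega_{t-1}$. This shows that
\begin{equation}\label{eqDrift}
\E(G_{t-1}-G_t\mid\omega_{t-1})\ge\kappa_1\eta\,\theta_t\,G_{t-1}
\end{equation}
wherever the conditional probability of $q_t\in\cN(\omega_{t-1},\eta)$ is at most $1/2$. The inequality is trivially true if $\theta_t=0$ or $\omega_{t-1}\in\cP$.

(i) Let $C$ be given by Theorem \ref{thmStalling} for $K'=K\setminus\cP$, and take $\eta=(2C\Lambda)^{-2}$. By \eqref{eqPrice}, inequality \eqref{eqDrift} holds almost surely at every date. With $\kappa=\kappa_1/(4C^2)$ and $\gamma=\kappa/\Lambda^2$, we get $\E G_t\le G_0e^{-\gamma\Theta_t}$. By monotonicity $G_t\to0$ almost surely, and \eqref{eqDistance} gives the mean square bound.

Let $t_k$ be the first date with $\Theta_{t_k}\ge k$. Markov's inequality gives $\Prob(G_{t_k}>e^{-\gamma k/2})\le G_0e^{-\gamma k/2}$. By the Borel--Cantelli lemma, almost surely $G_{t_k}\le e^{-\gamma k/2}$ for all large $k$. For $t_k\le t<t_{k+1}$ we have $G_t\le G_{t_k}$ and $\Theta_t<k+1$. Hence $G_t=O(e^{-\gamma\Theta_t/2})$, and \eqref{eqDistance} gives the almost sure rate.

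(ii) Fix $a>0$ and apply Theorem \ref{thmStalling} to the compact set $K_a=\{y\in K\mid\delta(y)\ge a\}$. It gives $\eta>0$ such that \eqref{eqDrift} holds on $\{\omega_{t-1}\in K_a\}$ at every date. Since $G\gtrsim a^2$ on $K_a$, summing expectations yields
\[
\sum_t\theta_t\,\Prob(\omega_{t-1}\in K_a)<\infty.
\]
As $\Theta_t\to\infty$, the event that $\omega_t\in K_a$ for all $t$ has probability zero. If $\lim_tG_t>0$, then by Lemma \ref{lemGains}(ii) this event occurs for some rational $a>0$. Thus $G_t\to0$ almost surely.

(iii) It suffices again to find $\eta$ for each $K_a$. By revealed preference, $(r^h-q)\zeta^h(q)>0$ for $q\ne r^h$. Hence $\cT(y)$ contains the open interval between $\min_hr^h$ and $\max_hr^h$. For $y\in K_a$ this interval has length at least $a$ and lies in a fixed compact interval, so $\int_{\cT(y)}\psi_q$ is bounded below by a positive constant. On the other hand, $V\ge\min_h|q-r^h|^2$ for $s\in\Delta$, so $\mu(\cN(y,\eta))\le2H\sqrt\eta\max_K\delta$. By absolute continuity of the integral, the probability of $\cN(y,\eta)$ is at most $1/2$ for small $\eta$, uniformly on $K_a$.
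\end{proof}

\begin{proof}[Proof of Proposition \ref{propCommon}]
Condition \eqref{eqPrice} holds with $\Lambda$ equal to the ratio of the bounds on $\psi_q$ over a compact neighborhood of $Q$. Let $S=\cS(y,q)$, with $q\in\cT(y)$. Its closure $\overline S$ is the intersection of a linear subspace with the cube, a polytope of some dimension $1\le k\le H$. For $0<a<1$ we have $S\cap\{\norm s_\infty\le a\}=aS$, and (F1) gives $\mu(aS+B(\varepsilon))/\mu(S+B(\varepsilon))\to a^k$.

For a subset $X$ of the cube and small $\varepsilon$, at least a fraction $8^{-H}$ of the volume of $X+B(\varepsilon)$ lies in the cube. Indeed, take a maximal $\varepsilon$-separated subset of $X$. The balls of radius $2\varepsilon$ around its points cover $X+B(\varepsilon)$, while those of radius $\varepsilon/2$ are disjoint and have at least a fraction $2^{-H}$ of their volume in the cube. With $\Lambda_s=8^H\sup\psi_s/\inf\psi_s$, we conclude that
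\begin{equation}\label{eqSpeedBounds}
a^H/\Lambda_s\le\Prob(\norm{s_t}_\infty\le a\mid\omega_{t-1},q_t)\le\Lambda_sa.
\end{equation}
Taking $a=1/(2\Lambda_s)$ gives \eqref{eqSpeed} with $\theta=1/(4\Lambda_s)$.

For the existence statement, let $E\subset\R^m$ be compact and $k$-rectifiable, and let $\nu_\varepsilon$ be Lebesgue measure on $E+B(\varepsilon)$ divided by $v_{m-k}\varepsilon^{m-k}$. Its total mass tends to $\cH^k(E)$ by (F1). If $A$ is closed and $A_\rho$ is its closed $\rho$-neighborhood, then $(E+B(\varepsilon))\cap A\subseteq(E\cap A_\rho)+B(\varepsilon)$ for $\varepsilon<\rho$. Applying (F1) and letting $\rho\to0$ gives $\limsup_\varepsilon\nu_\varepsilon(A)\le\cH^k(E\cap A)$. By the portmanteau theorem, for $\psi$ continuous near $E$,
\begin{equation}\label{eqWeak}
\frac1{v_{m-k}\,\varepsilon^{m-k}}\int_{E+B(\varepsilon)}\psi\,d\mu\longrightarrow\int_E\psi\,d\cH^k.
\end{equation}

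If the utility functions are analytic, $\bT(y)$ is compact and subanalytic. Its dimension $k$ is at least one, by Proposition \ref{propLower}. By (F3) it is $k$-rectifiable, and $0<\cH^k(\bT(y))<\infty$. The set $\bT(y)\setminus\cT(y)$ is finite, so its thickening has volume $O(\varepsilon^n)=o(\varepsilon^{n-k})$. Applying \eqref{eqWeak} to $\bT(y)\cap A$ and to $\bT(y)$ shows that \eqref{eqCommon} is the normalized restriction of $\psi_q\cH^k$ to $\cT(y)$.

The same argument applies to $\overline S$, since $\overline S\setminus S$ lies in its relative boundary, which has lower dimension. The restriction to the cube does not change the limiting ratio. Indeed, near the relative interior of $\overline S$ the only binding constraints are $s_h\ge0$ for the coordinates that vanish identically on $S$, and by reflection each of these halves the limits of both the numerator and the denominator. Finally, both laws are Borel in the conditioning variables, being limits of Borel functions of them, so they define a Markov chain.
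\end{proof}

\begin{proof}[Proof of Proposition \ref{propGeneric}]
Let $K^+\subset\R^{HL}_{++}$ be a compact neighborhood of $K$. Choose $\chi$ equal to one on an open set $O$ containing all the bundles $y^h+z^h(r^k(y^k),y^h)$, for $y\in K^+$ and $1\le h,k\le H$.

For small $\alpha$, each perturbed utility function is positive on $\R^L_{++}$, has strictly positive gradient, and has a Hessian that is negative definite on the orthogonal complement of the gradient. These properties hold for $u^h$ (see the proof of Lemma \ref{lemGains}) and are stable on the compact support of $\chi$. They imply that, along any line in $\R^L_{++}$, every critical point is a strict local maximum, which gives strict quasi-concavity. A boundary solution of the perturbed consumer problem would be a local, and hence global, solution of the original one, which is excluded. Demand is thus interior and, by the Implicit Function Theorem, smooth in $(p,w,\alpha)$.

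On the feasible allocations in $\partial K^+$, the function $\min_h(u^h(y^h)-u^h(\omega^h))$ is bounded above by a negative constant. For small $\alpha$ the convex set $\cD_\alpha(\omega)$ therefore misses $\partial K^+$, and is a compact subset of $K^+$. Choose $\mathcal A$ so small that all of this holds and that the perturbed versions of the bundles above stay in $O$.

Fix $(y^*,\alpha^*)\in K^+\times\mathcal A$ with $y^*$ not Pareto optimal for $\alpha^*$, say $r^1\ne r^2$. Near $\tau=0$ and $q=r^1$, the equation $\zeta^1(q)+\tau\zeta^2(q)=0$ has a regular smooth solution $q(\tau,y,\alpha)$. It does not depend on $\alpha^3,\dots,\alpha^H$, and $\partial_\tau q\ne0$ at $\tau=0$. Let $m=HL+1$. We can choose small $\tau_1,\dots,\tau_m>0$ and an open neighborhood $\mathcal U$ of $(y^*,\alpha^*)$ on which the prices $q^i=q(\tau_i,y,\alpha)$ are distinct, $\zeta^2(q^i)\ne0$, and all demands at these prices lie in $O$. After shrinking $\mathcal U$, choose smoothly a basis of each $\zeta^2(q^i)^\perp$. Let $\Psi_i(y,\alpha)$ be the $(H-2)\times(n-1)$ matrix of inner products of $\zeta^3(q^i),\dots,\zeta^H(q^i)$ with this basis. If some $\Psi_i$ has maximal rank, then the rank at $q^i$ is $d_0$ and $y$ is nondegenerate.

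I claim that $\Psi=(\Psi_1,\dots,\Psi_m)$ is a submersion. Fix $h\ge3$. The bundles $c^1,\dots,c^m$ that $h$ demands at $q^1,\dots,q^m$ are distinct, since their marginal rates of substitution are. For any vectors $w^1,\dots,w^m$, the polynomial
\[
c\mapsto\sum_iw^i\cdot(c-c^i)\prod_{k\ne i}\frac{\norm{c-c^k}^2}{\norm{c^i-c^k}^2}
\]
has degree at most $2m-1=2HL+1$ and gradient $w^i$ at $c^i$. Vary $\alpha^h$ in this direction, with $w^i\perp(q^i,1)$. The first-order condition shows that $c^i$ moves with velocity $-A_i^{-1}w^i$, where $A_i$ is the Hessian form of the perturbed utility function restricted to $(q^i,1)^\perp$. Thus $\zeta^h(q^1),\dots,\zeta^h(q^m)$ can be given arbitrary velocities, without affecting the prices or the other households. This proves the claim.

The $m$-tuples of matrices none of which has maximal rank form a finite union of submanifolds of codimension at least $m$. Their preimage in $\mathcal U$ is a finite union of submanifolds of dimension at most $HL+\dim\mathcal A-m<\dim\mathcal A$, so its projection to $\mathcal A$ is null. Countably many neighborhoods $\mathcal U$ cover all the pairs $(y^*,\alpha^*)$ considered, and the result follows.
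\end{proof}

\begin{proof}[Proof of Proposition \ref{propSlow}]
Lemma \ref{lemGains} gives $\norm{\omega_t-\omega_{t-1}}\lesssim\norm{s_t}_\infty\delta(\omega_{t-1})$. Since $\delta$ is Lipschitz on $K$, there is $C\ge1$ with
\[
\delta(\omega_t)\ge(1-C\norm{s_t}_\infty)\,\delta(\omega_{t-1}).
\]
If the speeds are summable, then $\omega_t$ converges, and the product of these factors from a sufficiently late date onward is positive. This proves the first claim. For the second, take $a=1/(2C)$ in \eqref{eqSpeedBounds}. It gives $\E\,\delta(\omega_t)^2\ge(a^H/(4\Lambda_s))\,\E\,\delta(\omega_{t-1})^2$, and $\delta(\omega_t)\lesssim\operatorname{dist}(\omega_t,\cP\cap K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmCounter}]
\emph{The economy.} Let $\omega^1=(2,4,4)$ and $\omega^2=\omega^3=(2,1,1)$, so that total resources are $(6,6,6)$. Households 1 and 2 have the utility function $u_0(c)=(c_1c_2c_3)^{1/3}$, with rates $r(c)=(c_3/c_1,c_3/c_2)$ and unit expenditure function $f_0(p)=3(p_1p_2p_3)^{1/3}$. Their bundles always lie in the compact convex set $\Gamma_0=\{c\in(0,6]^3\mid c_1c_2c_3\ge2\}$.

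Let $U=\{q\in\R^2_{++}\mid q_1>3/2\}$. Let $\beta(q_1)=\exp(-1/(q_1-3/2))$ for $q_1>3/2$, and $\beta(q_1)=0$ otherwise. Choose a smooth $\chi$ with compact support in $\R^2_{++}$ that equals one near $r(\Gamma_0)$, and define
\[
f(p)=f_0(p)+\varepsilon p_3\,\chi(p_1/p_3,p_2/p_3)\,\beta(p_1/p_3),\qquad u^3(c)=\inf_{p\in\R^3_{++}}\frac{p\cdot c}{f(p)}.
\]
Fix $\varepsilon>0$ so small that $f_0/2\le f\le2f_0$, that $\nabla f$ is strictly positive, that $q\mapsto f(q,1)$ has negative definite Hessian, and that $\partial_3f(q,1)>\frac54\partial_1f(q,1)$ whenever $q_1\ge3/2$. This is possible because $\chi$ has compact support and $\partial_3f_0/\partial_1f_0=q_1$.

The function $u^3$ is concave, homogeneous, and lies between $u_0/2$ and $2u_0$. It is thus continuous and vanishes on the boundary, and $\cD(\omega)$ is compact. For $c\in\R^3_{++}$ the infimum is attained, because $f$ tends to zero at the boundary of the price simplex. By strict concavity of $f(\cdot,1)$, the minimizer $(q,1)$ is unique and is characterized by $c$ being proportional to $\nabla f(q,1)$, with factor $u^3(c)$. The map $(q,v)\mapsto v\nabla f(q,1)$ is therefore a bijection of $\R^3_{++}$. Its derivative is invertible, since the $q$-derivatives span $(q,1)^\perp$ and $(q,1)\cdot\nabla f=f>0$. It follows that $u^3$ is smooth, with gradient $(q,1)/f(q,1)$, and that its interior indifference surfaces contain no segment. Its demand is $w\nabla f(p)/f(p)$. Hence the standing assumptions hold.

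At prices outside $U$ all three households have the same demand function. Moreover,
\begin{equation}\label{eqNotAll}
\text{no feasible allocation has }r^1,r^2,r^3\in\overline U,
\end{equation}
because all three bundles would then satisfy $c_3>\frac54c_1$.

\emph{Aligned allocations.} Call $y\in K$ \emph{aligned} if $r^1\in U$ and $r^2=r^3$. The initial allocation is aligned. I claim that, for aligned $y$,
\begin{equation}\label{eqAligned}
\mu(\cT(y))>0,\qquad\mu(\cT(y)\setminus U)=0.
\end{equation}
By \eqref{eqNotAll}, $r^2=r^3\notin U$, so $y^2$ and $y^3$ are proportional. If $q\in\cT(y)\setminus U$, linearity of the Cobb--Douglas excess demand in the bundle gives $q=r(\sum_hs_hy^h)$ for some $s\in\Delta$. Thus $q$ lies on the curve $\gamma(\tau)=r((1-\tau)y^1+\tau y^2)$, $0\le\tau\le1$, which has zero area.

Let $\Pi$ be the plane spanned by $y^1$ and $y^2$, and let $\nu\ne0$ be normal to it. Since $(6,6,6)\in\Pi$, the coordinates $\nu_1$ and $\nu_3$ are not both zero. For $q\in U$ on the curve $\gamma$, we have $\nabla f_0(q,1)\in\Pi$ and $\chi=1$ near $q$, so
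\begin{align*}
\nu\cdot\nabla f(q,1)&=\varepsilon\bigl[(\nu_1-\nu_3q_1)\beta'(q_1)+\nu_3\beta(q_1)\bigr]\\
&=\frac{\varepsilon\beta(q_1)}{(q_1-3/2)^2}\bigl[\nu_1-\nu_3q_1+\nu_3(q_1-3/2)^2\bigr].
\end{align*}
The last bracket is a nonzero polynomial in $q_1$, and along $\gamma$ the coordinate $q_1$ covers an interval to the right of $3/2$. Hence $\nabla f(q,1)\notin\Pi$ at some $q=\gamma(\tau)\in U$. At this price $z^3(q)\notin\Pi$, whereas $z^2(q)\in\Pi\setminus\{0\}$, so the rank is two. For $s=(1-\tau,\tau,0)$, the map $Z(\cdot,s,y)$ is the excess demand of a single Cobb--Douglas household holding $(1-\tau)y^1+\tau y^2$. It vanishes at $q$ with invertible Jacobian. Thus $y$ is nondegenerate, and Proposition \ref{propLower}(c) with $K'=\{y\}$ completes the proof of \eqref{eqAligned}.

\emph{The process.} At an odd date, starting from an aligned allocation, draw $q_t$ uniformly on $\cT(\omega_{t-1})$ and select $s_t$ with $\norm{s_t}_\infty=1$. By \eqref{eqAligned}, $q_t\in U$ almost surely. Both the bundle and the demand of household 1 lie in the convex cone $\{c_3>3c_1/2\}$, so $r^1\in U$ after the trade.

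At the following even date, suppose first that $r^2\ne r^3$. Call a Walrasian price of the economy formed by households 2 and 3, with $s_t=(0,1,1)$. The new allocation is aligned. If instead $r^2=r^3$ already, call the market-clearing price $q_t=(1,1)\notin U$, and give all households the same positive speed, small enough that $r^1$ stays in $U$. The bundles of households 2 and 3 stay proportional and stay in $\{c_3\le3c_1/2\}$, where their rates coincide, so the allocation remains aligned. All these selections can be made measurably.

This defines an Edgeworth process, which is diffuse with $\Lambda=1$, $\theta_t=1$ at odd dates, and $\theta_t=0$ at even dates. Almost surely, every accumulation point has $r^1\in\overline U$. By \eqref{eqNotAll}, it is not Pareto optimal.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Axtell, R. (2005). The complexity of exchange. \emph{Economic Journal} 115, F193--F210.

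Bala, V., M. Majumdar, and T. Mitra (1991). Resource allocation in non-Walrasian environments: some analytical and simulation results. \emph{Journal of Economic Behavior and Organization} 15, 1--28.

Bierstone, E. and P. D. Milman (1988). Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES} 67, 5--42.

Deride, J., A. Jofr\'e, and R. T. Rockafellar (2023). Reaching an equilibrium of prices and holdings of goods through direct buying and selling. arXiv:2305.17577.

Dognini, L. L. B. (2025). Stochastic non-t\^atonnement processes and the attraction principle. arXiv:2509.17248, version of September 2026.

van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.

Federer, H. (1969). \emph{Geometric Measure Theory}. Springer.

Feldman, A. M. (1973). Bilateral trading processes, pairwise optimality, and Pareto optimality. \emph{Review of Economic Studies} 40, 463--473.

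Fran\c{c}oise, J.-P. and Y. Yomdin (1997). Bernstein inequalities and applications to analytic geometry and differential equations. \emph{Journal of Functional Analysis} 146, 185--205.

Ghosal, S. and J. Porter (2010). Out of equilibrium dynamics with decentralized exchange: cautious trading and convergence to efficiency. Warwick Economics Research Paper 928.

Hahn, F. H. and T. Negishi (1962). A theorem on non-t\^atonnement stability. \emph{Econometrica} 30, 463--469.

Hamada, N., K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto (2019). Topology of Pareto sets of strongly convex problems. arXiv:1904.03615.

Hironaka, H. (1973). Subanalytic sets. In \emph{Number Theory, Algebraic Geometry and Commutative Algebra}, Kinokuniya, 453--493.

Hurwicz, L., R. Radner, and S. Reiter (1975). A stochastic decentralized resource allocation process: Parts I and II. \emph{Econometrica} 43, 187--221 and 363--393.

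Mas-Colell, A. (1985). \emph{The Theory of General Economic Equilibrium: A Differentiable Approach}. Cambridge University Press.

Roytwarf, N. and Y. Yomdin (1997). Bernstein classes. \emph{Annales de l'Institut Fourier} 47, 825--858.

Smale, S. (1976). Exchange processes with price adjustment. \emph{Journal of Mathematical Economics} 3, 211--226.

Uzawa, H. (1962). On the stability of Edgeworth's barter process. \emph{International Economic Review} 3, 218--232.

\endgroup
\end{document}
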